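# Second derivatives and optimality conditions at singular shapes for elliptic boundary functionals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize the sum of a smooth elliptic boundary integral and a smooth domain integral over sets of finite perimeter in a ball of $\mathbb R^N$, subject to finitely many regular equality constraints of domain type. For shapes compactly contained in the ball, local optimality with quadratic growth in $L^1$ is characterized in every dimension, with no assumption on the structure of the singular set. The conditions are stationarity, minimality near the singular set, and positivity of a second epi-derivative which extends the classical second derivative. Under the first two conditions, fixing finitely many moments always produces quadratic growth. The classical second derivative alone does not suffice: in an anisotropic example in $\mathbb R^4$ it is coercive in $H^1$, while optimality is decided by the sign of a coefficient of a Green function.

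**Keywords:** shape optimization, singular boundaries, second epi-derivatives, necessary and sufficient optimality conditions.

## 1. Introduction

A basic question of shape optimization is whether a stationary shape with positive second derivative is optimal. Eppler (2000) answered it for domain and boundary integrals on starshaped plane domains. There, coercivity in $H^1$ on the linearized constraints implies optimality in a $C^2$-neighbourhood. In the Dido problem he obtained the missing coercivity by fixing the barycentre. He also proposed a formula for the second derivative in higher dimensions.

For smooth reference shapes much more is now known, including optimality in $L^1$-neighbourhoods for problems of perimeter type (White, 1994, Cicalese and Leonardi, 2012, Acerbi, Fusco and Morini, 2013, Chodosh, Engelstein and Spolaor, 2023; see also Dambrine and Lamboley, 2019). Optimal shapes, however, can be singular. This happens for the perimeter if $N\ge8$, and for anisotropic integrands if $N\ge4$ (Morgan, 1991).

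The results known to us in the singular case concern cones or isolated singularities. Quadratic growth was proved for most Lawson cones by De Philippis and Maggi (2014), and for all area minimizing hypercones by Niu (2026a, b). Wang (2020) showed that a strictly stable minimal hypersurface minimizes area in a neighbourhood, if its tangent cones have smooth links and are strictly minimizing in the sense of Hardt and Simon (1985).

This paper treats arbitrary singular sets. The data are smooth, the boundary integrand is elliptic, the constraints are regular and of domain type, and the reference shape stays away from the boundary of the container. There are three main results.

- Quadratic growth holds if and only if the shape is stationary, minimizes the Lagrangian near its singular set, and has a positive second epi-derivative on the linearized constraints (Theorem 4).
- The device used for the Dido problem always works. Under the first two conditions, the shape becomes the unique global solution, with quadratic growth, once finitely many moments are fixed (Theorem 5).
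- The epi-derivative cannot be replaced by the classical second derivative. We construct anisotropic functionals in $\mathbb R^4$ which coincide near the only singular point of a common stationary shape. The shape is minimizing near that point, and all classical second derivatives are coercive in $H^1$. It is a local minimum for some of the functionals and not for others (Theorem 7).

Epi-derivatives in optimality conditions go back to Rockafellar (1989). In infinite dimensions they give sufficient conditions only together with a compactness property of normalized perturbations (compare Christof and Wachsmuth, 2018). Proving this property is the main difficulty here, because perturbations might concentrate on the singular set. We exclude this by a weak Harnack inequality for the volume between two ordered shapes (Theorem 1). The passage from ordered minimizers to positive Jacobi fields follows Simon (1987), and the linear estimate is modelled on Bombieri and Giusti (1972).

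Section 2 contains first order conditions, and Section 3 the Harnack inequality. Second derivatives are studied in Section 4 and optimality conditions in Section 5. In Section 6 the epi-derivative is computed for a class of shapes with one conical point, and the example is constructed.

## 2. Domain perturbations and first order conditions

Let $N=n+1\ge2$ and let $D\subset\mathbb R^N$ be an open ball. A *shape* is a set $F\subset D$ of finite perimeter, taken up to null sets. We write $\partial^*F$ for its reduced boundary, $\partial F$ for the closure of $\partial^*F$, and $\nu$ for the outer normal. $\operatorname{Reg}F$ consists of the boundary points near which $F$ is the subgraph of a $C^1$ function, and $\operatorname{Sing}F=\partial F\setminus\operatorname{Reg}F$. Integrals over hypersurfaces are taken with respect to $\mathcal H^n$.

The integrand $\Phi(x,\nu)$ is smooth and positive for $\nu\ne0$, and positively 1-homogeneous in $\nu$. It is *elliptic*, that is, $\Psi=\nabla_\nu^2\Phi$ is positive definite on $\nu^\perp$. For $\bar h,h_1,\dots,h_l\in C^\infty(\mathbb R^N)$, $l\ge0$, we consider

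$$
\text{(C)}\qquad \bar J(F)=\int_{\partial^*F}\Phi(x,\nu)+\int_F\bar h\,dx\to\inf,\qquad J_i(F)=\int_Fh_i\,dx=c_i,\quad i=1,\dots,l.
$$

The boundary integral is denoted by $P_\Phi(F)$. The Lagrangian $L=\bar J-\sum\lambda_iJ_i$ has the domain integrand $h=\bar h-\sum\lambda_ih_i$. It is lower semicontinuous in $L^1$ and submodular:

$$
L(F\cup G)+L(F\cap G)\le L(F)+L(G).\tag{1}
$$

Throughout, $E\Subset D$ is a nonempty reference shape, $\Sigma=\operatorname{Reg}E$ and $S=\operatorname{Sing}E$. We call $E$ a *local solution* if it is admissible and optimal among admissible $F$ with $|F\Delta E|$ small. The constraints are *regular* at $E$ if the $h_i$ are linearly independent in $L^1(\partial^*E)$.

A shape $G$ is called *$(t,\Lambda)$-minimal* if

$$
L(F)-L(G)\ge-t|F\Delta G|-\Lambda|F\Delta G|^2\quad\text{for all shapes }F,\tag{2}
$$

and *proximal* if it is $(0,\Lambda)$-minimal for some $\Lambda$. Such shapes are almost minimizers of $P_\Phi$. We use the following known facts, which hold locally uniformly in $D$ for bounded $t,\Lambda$ (Schoen, Simon and Almgren, 1977, Bombieri, 1982, De Philippis and Maggi, 2015).

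**(R1)** For $x\in\partial G$ and small $r$ one has $cr^n\le\mathcal H^n(\partial G\cap B_r(x))\le Cr^n$, and both $G$ and its complement fill a fixed fraction of $B_r(x)$. The volume bound for $G$ holds up to $\partial D$, since it only uses the competitors $G\setminus B_r(x)$. If $G$ lies in a fixed compact subset of $D$, a covering argument gives, for every ball,

$$
|\{y\in B_r(x):\operatorname{dist}(y,\partial G)\le s\}|\le Csr^n.\tag{3}
$$

**(R2)** $\operatorname{Reg}G$ is of class $C^{1,\beta}$ for some $\beta>0$, and $\mathcal H^n(\operatorname{Sing}G)=0$.

**(R3)** Sequences of such sets, also with smoothly converging data, are precompact in $L^1_{loc}$, and their limits are almost minimizers. The boundaries converge locally in the Hausdorff sense, and as $C^{1,\beta}$ graphs near regular points of the limit.

**(R4)** Blow-up limits are *entire minimizers*: they minimize $P_\Phi$, with $x$ frozen, under compact perturbations in $\mathbb R^N$. The singular set of an entire minimizer is empty for $n\le2$ and $\mathcal H^{n-2}$-null for $n\ge3$.

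On a smooth stationary piece of boundary, the *classical second derivative* of $L$ in the direction of a compactly supported normal displacement $\psi$ is

$$
Q(\psi)=-\int\psi\,\mathcal A\psi,\qquad \mathcal A\psi=\operatorname{div}(\Psi\nabla\psi)+V\psi,\tag{4}
$$

with tangential derivatives and a smooth potential $V$. Adding to $h$ a function $\tilde h$ that vanishes on the boundary changes $V$ by $-\partial_\nu\tilde h$. If $\Phi=\Phi(\nu)$ and $h=0$, then $V=\operatorname{tr}(\Psi\,\mathrm{II}^2)\ge0$, where $\mathrm{II}$ is the second fundamental form.

**LEMMA 1** *Let $G_k,H_k$ satisfy (2) in an open set, with $t=t_k\to0$, bounded $\Lambda$ and smoothly converging data. Suppose they have the same limit. Then the regular boundary of the limit is smooth and stationary. Over its compact parts, $\partial G_k$ and $\partial H_k$ are normal graphs for large $k$. The difference $w_k$ of the graph functions satisfies $|\mathcal A_kw_k|\le3t_k$ weakly, where $\mathcal A_k$ are linear operators in divergence form which converge to $\mathcal A$, with coefficients converging in $C^{0,\beta}_{loc}$. For relatively compact open parts $\Sigma'\Subset\Sigma''$,*

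$$
\|w_k\|_{C^{1,\beta}(\Sigma')}\le C(\|w_k\|_{L^1(\Sigma'')}+t_k).\tag{5}
$$

*If $w_k\ge0$ and $\Sigma'$ is connected, then $\sup_{\Sigma'}w_k\le C(\inf_{\Sigma'}w_k+t_k)$.*

*Proof.* By (R3), both graph functions tend to zero in $C^{1,\beta}_{loc}$. On graphs the functional has the form $\int\mathcal F_k(z,f,\nabla f)$. By (2), both functions solve its Euler equation with right-hand sides bounded by $(1+o(1))t_k$. The limit is therefore stationary, hence smooth. Subtracting the two equations gives $\mathcal A_k$. The estimates follow from Theorems 8.17, 8.18 and 8.32 in Gilbarg and Trudinger (1983). ■

Since the graphs become flat in $C^1$, the distance from either graph point over $z$ to the other boundary lies between $(1-o(1))|w_k(z)|$ and $|w_k(z)|$.

We also need a weighted form of almost minimality. Suppose that $L(H)\ge L(E)-t|H\Delta E|$ whenever $H\Delta E\subset U$. Let $0\le\eta\le1$ be smooth and vanish outside $U$. Then

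$$
\int_{\partial^*F}\eta\Phi-\int_{\partial^*E}\eta\Phi\ge-C|F\Delta E|\quad\text{for all shapes }F.\tag{6}
$$

Indeed, put $v=\eta\chi_F+(1-\eta)\chi_E$. For $0<s<1$ the set $\{v>s\}$ differs from $E$ only within $(F\Delta E)\cap U$. The coarea formula and the convexity of $\Phi$ give

$$
P_\Phi(E)-C|F\Delta E|\le\int_0^1P_\Phi(\{v>s\})\,ds\le\int_{\partial^*F}\eta\Phi+\int_{\partial^*E}(1-\eta)\Phi+C\int_{F\Delta E}|\nabla\eta|\,dx,
$$

which is (6).

**LEMMA 2** *Let $E$ be admissible with regular constraints. Let $\delta=|F\Delta E|$ be small, let $L(F)\le L(E)+1$, and put $\rho=\sum|J_i(F)-c_i|$. Then there is an admissible $F'$ with $|F'\Delta F|+|L(F')-L(F)|\le C\rho$. If $E$ satisfies (2) for some $t,\Lambda$, and $\Sigma$ is smooth and stationary, one can also achieve*

$$
|L(F')-L(F)|\le C\rho\,\big(\delta+(L(F)-L(E))^+\big).\tag{7}
$$

*Proof.* Choose $X_j\in C_c^\infty(D;\mathbb R^N)$ such that the matrix $(\int_{\partial^*E}h_iX_j\cdot\nu)$ is invertible. Let $T_s$ be the time-one flow of $\sum s_jX_j$. As $\delta\to0$, the maps $s\mapsto J_i(T_sF)$ converge in $C^2$ to those of $E$. Hence $F'=T_sF$ is admissible for some $|s|\le C\rho$. The perimeter of $F$ is bounded, so the first assertion follows.

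For the second, choose the $X_j$ with support in a tubular neighbourhood of a compact part of $\Sigma$. Extend the normal to a smooth unit field $\xi$ there, and take a cut-off $\eta$ in the tube which equals 1 on these supports. Ellipticity, the divergence theorem, and (6) for $1-\eta$ give

$$
c\int_{\partial^*F}\eta|\nu-\xi|^2\le\int_{\partial^*F}\eta\big(\Phi(x,\nu)-\nabla_\nu\Phi(x,\xi)\cdot\nu\big)\le L(F)-L(E)+C\delta.
$$

The first derivative $dL(F)[X_j]$ is the sum of a domain integral and a boundary integral with a smooth 1-homogeneous integrand $\Theta$. Write $\Theta(x,\nu)=\nabla_\nu\Theta(x,\xi)\cdot\nu+O(\eta|\nu-\xi|^2)$ and apply the divergence theorem to the first term. Since $dL(E)[X_j]=0$, we obtain

$$
|dL(F)[X_j]|\le C\big(\delta+(L(F)-L(E))^+\big).
$$

Taylor's formula in $s$ and $\rho\le C\delta$ yield (7). ■

Our first order condition combines the Euler equation with a condition of Weierstrass type at the singular set.

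**(W)** *$\Sigma$ is smooth and stationary for $L$, and there is an open set $U\supset S$ such that $L(F)\ge L(E)$ whenever $F\Delta E\subset U$.*

**LEMMA 3** *(a) A local solution $E$ with regular constraints is proximal for suitable multipliers $\lambda_i$. (b) Condition (W) implies that $E$ is proximal.*

*Proof.* (a) It suffices to check (2) when $\delta=|F\Delta E|$ is small and $L(F)\le L(E)$. The first part of Lemma 2, with $\lambda=0$, gives $\bar J(F)\ge\bar J(E)-C\delta$. Thus (R2) applies to $E$. The multiplier rule along flows provides $\lambda$ with $dL(E)=0$, so $\Sigma$ is smooth. Now (7) gives $L(E)\le L(F')\le L(F)+C\delta^2$.

(b) Take a cut-off $\eta$ in $U$ which equals 1 near $S$. Then (6) holds for $\eta$. It also holds for $1-\eta$: apply the divergence theorem to $(1-\eta)\nabla_\nu\Phi(x,\xi)$, cut off away from $\Sigma$, and use $\nabla_\nu\Phi(x,\xi)\cdot\nu\le\Phi(x,\nu)$. Hence $E$ is $(t,0)$-minimal for some $t$.

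By (1) it is enough to consider competitors containing $E$ or contained in $E$. The two cases are symmetric, and we treat the first. Suppose that (2) fails in this class with the constants $(0,k)$, for every $k$. Let $G_k$ minimize $L(G)+k|G\setminus E|^2$ among $G\supset E$, and put $\delta_k=|G_k\setminus E|$. Then

$$
0<k\delta_k^2<L(E)-L(G_k)\le t\delta_k.
$$

Let $e=|H\Delta G_k|$. If $e\le\delta_k$, then (1) gives

$$
L(H)\ge L(H\cup E)-te\ge L(G_k)-4te.
$$

If $e>\delta_k$, then $L(H)\ge L(E)-2te\ge L(G_k)-2te$. So $G_k$ is $(4t,0)$-minimal, and $G_k\to E$. Away from $S$, the set $G_k\setminus E$ is the region under a graph $w_k\ge0$.

On $\{w_k>0\}$ the Euler equation gives $\mathcal A_kw_k\ge k\delta_k$, with $\mathcal A_k$ as in Lemma 1. Thus $w_k$ is a subsolution, and $w_k\le C\delta_k$ on compact parts of $\Sigma$. In local coordinates the same equation yields

$$
a^{ij}\partial_{ij}w_k+b^i\partial_iw_k\ge k\delta_k/2\quad\text{on }\{w_k>0\}
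$$

for large $k$, with bounded and uniformly elliptic coefficients.

We now use the nondegeneracy argument for the obstacle problem (see Caffarelli, 1998). If $w_k(z_0)>0$, then $w_k-ck\delta_k|z-z_0|^2$ has no positive interior maximum for small $c$. Hence $\sup w_k\ge c'k\delta_k$ on a ball of fixed radius around $z_0$. This is impossible for large $k$. Therefore $G_k\setminus E\subset U$, which contradicts $L(G_k)<L(E)$. ■

## 3. The volume between two ordered shapes

We denote by $\mathcal H^n_\infty(Z)$ the infimum of $\sum r_i^n$ over all coverings of $Z$ by balls of radii $r_i$.

**THEOREM 1** *Let $K\subset D$ be compact and $\Lambda\ge0$. There are $C$ and $\alpha\in(0,1)$ such that any two $(t,\Lambda)$-minimal shapes $G\subset H$ with $G\subset K$ satisfy*

$$
|(H\setminus G)\cap Z|\le C\,\mathcal H^n_\infty(Z)^\alpha\,\big(|H\setminus G|+t\big)\tag{8}
$$

*for every Borel set $Z$. The constants do not depend on $t\ge0$.*

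The proof needs a linear lemma and a covering lemma.

**LEMMA 4** *There is $\theta>0$, depending only on $N$, $\Phi$ and $D$, such that the regular boundary $\Gamma$ of every entire minimizer has the following properties.*

*(a) Every component of $\Gamma\cap B_{R+1}$ which meets $B_R$ has measure greater than $\theta$.*

*(b) Let $0\le u\in C^1(\Gamma\cap B_6)$ satisfy $\operatorname{div}(\Psi\nabla u)\le3$ weakly and $\mathcal H^n(\{u>1\})\le\theta$. Then $u\in L^1(\Gamma\cap B_4)$.*

*Proof.* By (R4), part (a) is trivial for $n=1$ and part (b) for $n\le2$.

By the coarea formula, a minimizing boundary also minimizes among integral currents. The isoperimetric inequality (Federer, 1969, 4.2.10) therefore holds for smooth domains compactly contained in $\Gamma$. It gives

$$
\|f\|_{L^{n/(n-1)}}\le C\|\nabla f\|_{L^1},\qquad \|f\|_{L^{2\chi}}\le C\|\nabla f\|_{L^2}\quad\Big(n\ge3,\ \chi=\frac n{n-2}\Big)\tag{9}
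$$

for Lipschitz $f$ with compact support in $\Gamma$. By (R1) and (R4) there are cut-offs which vanish near the singular set, tend to 1, and have gradients tending to zero in $L^2_{loc}$. Hence bounded functions in (9), and bounded test functions below, need not vanish near the singular set.

(a) Let $a(r)$ be the measure of the component inside $B_r(z)$, where $z$ is one of its points in $B_R$. By (9), $a^{(n-1)/n}\le Ca'$ almost everywhere on $(0,1)$. Thus $a(1)\ge c_0>0$, and we take $\theta<c_0$.

(b) For $k\ge1$ the function $v=\min(1+u,k)$ satisfies $\operatorname{div}(\Psi\nabla v)\le3v$. Testing with $\eta^2v^{q-1}$, $0<q<1$, gives

$$
\int|\nabla(\eta v^{q/2})|^2\le C_q\int(\eta^2+|\nabla\eta|^2)v^q.
$$

By (9),

$$
\int_{\Gamma\cap B_r}v^{q\chi}\le C_q\Big((R-r)^{-2}\int_{\Gamma\cap B_R}v^q\Big)^\chi,\qquad4\le r<R\le6.\tag{10}
$$

Put $I(k,r)=\int_{\Gamma\cap B_r}\min((1+u)/k,1)^{1/2}$. Splitting the integral at $1+u=k$ and using (10) with $q=1/2$, we get for $k'>k$

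$$
I(k',r)\le C(k/k')^{1/2}+C\big((R-r)^{-2}I(k,R)\big)^\chi.
$$

Choose $k_0$ with $I(k_0,6)\le2\theta$. Define

$$
\sigma=\tfrac12(1+\chi),\qquad y_j=(2\theta)^{\sigma^j},\qquad r_j=5+2^{-j},\qquad k_{j+1}=y_j^{-2\chi}k_j.
$$

For small $\theta$ we have $C4^{j\chi}y_j^\chi\le y_{j+1}$ for all $j$. By induction, $I(k_j,r_j)\le y_j$. In particular, $\{1+u\ge k_j\}\cap B_5$ has measure at most $y_j$.

Moreover $k_{j+1}\le k_0y_j^{-b}$ with $b=2\chi\sigma/(\sigma-1)$. Hence $(1+u)^q$ is integrable in $B_5$ for $q<1/b$. Start from $q=\chi^{-i-1/2}$ with a large integer $i$, apply (10) $i+1$ times, and let $k\to\infty$. This gives $u\in L^{\sqrt\chi}(\Gamma\cap B_4)$. ■

Let $G\subset H$ be as in Theorem 1, with $0<t\le1$. Let $X(s)$ consist of the points of either boundary, $\partial G$ or $\partial H$, whose distance from the other exceeds $s$. For a ball $B=B_r(x)$ with $x\in\partial G$, put

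$$
s(B)=\min\{s\ge0:\mathcal H^n(X(s)\cap B_{8r}(x))\le\theta r^n\},\qquad m(B)=\min\{s(B),r\}+tr^2.
$$

Thus $m(B)$ measures the typical gap between the boundaries at the scale of $B$.

**LEMMA 5** *There is a small $\varepsilon>0$, independent of $G,H,t$, with the following property. Every such ball $B$ of radius $r\le\varepsilon$ has a finite, possibly empty, family of "children" $B^i$. These are balls centred on $\partial G$, of radii $r_i\in[\varepsilon r,r/2]$, such that*

$$
\sum_ir_i^n\,m(B^i)\le\tfrac12r^nm(B),\tag{11}
$$

$$
\operatorname{dist}(y,\partial G)\le m(B)/\varepsilon\quad\text{for a.e. }y\in(H\setminus G)\cap B\setminus\textstyle\bigcup_iB^i.\tag{12}
$$

*Proof.* Suppose this fails for a sequence $\varepsilon_k\to0$. Rescale the offending balls to $B_1$, and denote the rescaled quantities by $G_k,H_k,t_k,m_k$. Since the empty family does not work, $t_k\le m_k<\varepsilon_k$ and

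$$
\mathcal H^n(X_k(m_k)\cap B_8)\le\theta.\tag{13}
$$

A subsequence converges to entire minimizers $G_\infty\subset H_\infty$. Put $\Gamma=\operatorname{Reg}G_\infty$.

*The limits agree in $B_7$.* Let $\Gamma'$ be a component of $\Gamma\cap B_8$ meeting $B_7$. By (13) and (R3), $\mathcal H^n(\Gamma'\setminus\partial H_\infty)\le\theta$. By Lemma 4(a), $\Gamma'$ therefore meets $\operatorname{Reg}H_\infty$. The set $\Gamma'\setminus\operatorname{Sing}H_\infty$ is connected by (R4). The strong maximum principle then gives $\Gamma'\subset\partial H_\infty$.

The same argument applies with the roles exchanged. So the boundaries agree in $B_7$, and by the inclusion their normals agree. Thus $\chi_{H_\infty}-\chi_{G_\infty}$ is constant in $B_7$. It vanishes because $0\in\partial G_\infty$.

*The normalized gap converges.* Apply Lemma 1 in $B_7$. Each component of $\Gamma\cap B_7$ meeting $B_6$ has a compact connected part of measure greater than $\theta$. By (13), $w_k\le2m_k$ somewhere on this part. The Harnack inequality and (5) show that, along a subsequence,

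$$
w_k/m_k\to u\ge0\quad\text{in }C^1_{loc}(\Gamma\cap B_6).
$$

We have $|\mathcal Au|\le3$ and $V\ge0$, and (13) gives $\mathcal H^n(\{u>1\})\le\theta$. By Lemma 4(b), $u$ is integrable in $B_4$.

*Choice of the children.* Let $\{z_i\}$ be a maximal $\rho/2$-separated subset of $\operatorname{Sing}G_\infty\cap\bar B_1$, where $\rho<1/10$. Put

$$
a_i=\frac4{\theta\rho^n}\int_{\Gamma\cap B_{9\rho}(z_i)}(1+u).
$$

The balls $B_{9\rho}(z_i)$ have bounded overlap and shrink to the singular set as $\rho\to0$. Since $u$ is integrable, we can fix $\rho$ such that

$$
\sum_i\rho^n(2a_i+\rho^2)\le\tfrac12.
$$

Let $B^i_k$ have radius $\rho$ and centres on $\partial G_k$ tending to $z_i$.

The set $\{u\ge a_i\}\cap B_{9\rho}(z_i)$ has measure at most $\theta\rho^n/4$. By (R1) and (R4), there is a neighbourhood of the singular set in $B_3$ in which $\partial G_k$ and $\partial H_k$ have total measure at most $\theta\rho^n/4$. At the remaining points, $w_k\le2a_im_k$ for large $k$. Counting both graphs, we find $s(B_k^i)\le2a_im_k$. This proves (11).

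Outside the children, $(H_k\setminus G_k)\cap B_1$ lies between the two graphs over a fixed compact part of $\Gamma$. There $w_k\le Cm_k$. So (12) holds for large $k$, as does $\rho\ge\varepsilon_k$. This is a contradiction. ■

*Proof of Theorem 1.* We may assume $t>0$. Put $\delta=|H\setminus G|$. Since $|Z\cap D|\le C\mathcal H^n_\infty(Z)^\alpha$ for $\alpha\le1$, we may also assume that $\delta+t$ is small. By (R1), $H\setminus G$ is then covered by a bounded number of balls of radius $\varepsilon$ centred on $\partial G$.

For these balls, $m(B)\le C(\delta+t)$. Otherwise there is a sequence with $m(B_k)/(\delta_k+t_k)\to\infty$. Then $\delta_k+t_k\to0$, and along a subsequence the two shapes have the same limit. By (5), their gap is $O(\delta_k+t_k)$ outside any fixed neighbourhood of the singular set of the limit. By (R1) and (R2), both boundaries have arbitrarily small measure in a suitable such neighbourhood. Thus $s(B_k)=O(\delta_k+t_k)$, a contradiction.

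Starting from these balls, take children repeatedly. The balls of generation $j$ have radii between $\varepsilon^{j+1}$ and $2^{-j}$, and by (11) they satisfy

$$
\sum r_B^n\,m(B)\le C2^{-j}(\delta+t).
$$

A point in an infinite chain of balls lies in the null set $\partial G$. By (12), $H\setminus G$ is therefore almost covered by the sets

$$
T_B=\{y\in B:\operatorname{dist}(y,\partial G)\le m(B)/\varepsilon\}.
$$

By (3),

$$
|T_B\cap Z|\le Cm(B)\min\{r_B^n,\mathcal H^n_\infty(Z)\}\le Cr_B^{\,n-n\alpha}m(B)\,\mathcal H^n_\infty(Z)^\alpha.
$$

Choose $\alpha$ with $\varepsilon^{-n\alpha}\le3/2$ and sum over all generations. ■

For a proximal $E$ we fix $\Lambda\ge1$ in (2) and put

$$
\mathcal E(F)=L(F)-L(E)+2\Lambda|F\Delta E|^2\ \ge\ \Lambda|F\Delta E|^2.
$$

**COROLLARY 1** *If $E$ is proximal, then all shapes $F$ and Borel sets $Z$ satisfy*

$$
|(F\Delta E)\cap Z|^2\le C\,\mathcal H^n_\infty(Z)^\alpha\,\mathcal E(F).\tag{14}
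$$

*Consequently, $E$ is proximal if and only if it satisfies (W).*

*Proof.* By (1), $\mathcal E(F\cup E)+\mathcal E(F\cap E)\le\mathcal E(F)$. We may therefore assume $F\supset E$, the case $F\subset E$ being symmetric.

For $t>0$ let $G$ minimize $\mathcal E(G)-t|(G\setminus E)\cap Z|$ among $G\supset E$. Comparison with $E$ gives $\Lambda|G\setminus E|\le t$. For any shape $H$, with $e=|H\Delta G|$, we obtain from (1)

$$
L(H)\ge L(H\cup E)-\Lambda e^2\ge L(G)-5te-3\Lambda e^2.
$$

Theorem 1 gives $|(G\setminus E)\cap Z|\le C\mathcal H^n_\infty(Z)^\alpha t$. Hence

$$
\mathcal E(F)-t|(F\setminus E)\cap Z|\ge-C\mathcal H^n_\infty(Z)^\alpha t^2.
$$

Optimizing in $t$ proves (14).

By (R2), $S$ has open neighbourhoods $U$ with arbitrarily small $\mathcal H^n_\infty(U)$. For such $U$, (14) yields $L(F)-L(E)\ge|F\Delta E|^2$ whenever $F\Delta E\subset U$. Stationarity follows from (2), so (W) holds. The converse is Lemma 3(b). ■

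## 4. Second derivatives

In this section $E$ satisfies (W), and $\|\cdot\|$ is the norm of $L^1(\Sigma)$. We say that shapes $F_k$ and positive numbers $\tau_k\to0$ *generate* $u\in L^1(\Sigma)$ if

$$
\frac1{\tau_k}\Big(\int_{F_k}f\,dx-\int_Ef\,dx\Big)\to\int_\Sigma fu\qquad\text{for all }f\in C(\bar D).
$$

**THEOREM 2** *If $\tau_k\to0$ and $\mathcal E(F_k)\le C\tau_k^2$, then a subsequence generates some $u\in L^1(\Sigma)$. Along it, $F_k\cup E$ generates $u^+$ and $F_k\cap E$ generates $-u^-$. In particular, $|F_k\Delta E|/\tau_k\to\|u\|$.*

*Proof.* Along a subsequence, $\chi_{F_k\setminus E}/\tau_k$ and $\chi_{E\setminus F_k}/\tau_k$ converge weakly to measures $\mu^+$ and $\mu^-$. We regularize as in Ekeland (1974). For $j\in\mathbb N$ let $G_k^j$ minimize $\mathcal E(G)+j\tau_k|G\Delta F_k|$. Then

$$
\mathcal E(G_k^j)+j\tau_k|G_k^j\Delta F_k|\le\mathcal E(F_k).\tag{15}
$$

Thus $|G_k^j\Delta E|\le C\tau_k$, and $G_k^j$ is $(Cj\tau_k,2\Lambda)$-minimal.

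By (R1), (R3) and Lemma 1, outside any neighbourhood of $S$ the set $G_k^j\Delta E$ is, for large $k$, the region between $\Sigma$ and a graph $w_k^j$. Along a diagonal subsequence,

$$
w_k^j/\tau_k\to u_j\ \text{ in }C^1_{loc}(\Sigma),\qquad|\mathcal Au_j|\le Cj.\tag{16}
$$

By (14), the normalized volume of $G_k^j\Delta E$ near $S$ is uniformly small. Hence $G_k^j\cup E$ generates $u_j^+$ and $G_k^j\cap E$ generates $-u_j^-$. In total variation,

$$
\sum_\pm\big|\mu^\pm-u_j^\pm\mathcal H^n|_\Sigma\big|(\bar D)\le\liminf_k\frac{|G_k^j\Delta F_k|}{\tau_k}\le\frac Cj.\tag{17}
$$

So $u_j$ converges in $L^1(\Sigma)$ to some $u$, and $\mu^\pm=u^\pm\mathcal H^n|_\Sigma$. ■

We define the *second derivative* of $L$ at $E$ as the lower epi-derivative

$$
d^2L[u]=\inf\Big\{\liminf_{k\to\infty}\frac{2(L(F_k)-L(E))}{\tau_k^2}:\ (F_k,\tau_k)\text{ generates }u\Big\}.
$$

The next result shows that it differs from $Q$ only through the behaviour of $u$ at the singular set.

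**THEOREM 3** *(a) $d^2L$ is positively 2-homogeneous and lower semicontinuous on $L^1(\Sigma)$. It satisfies $d^2L[0]=0$ and $d^2L[u]\ge-2\Lambda\|u\|^2$.*

*(b) $d^2L[u]\ge d^2L[u^+]+d^2L[-u^-]$.*

*(c) For $\psi\in C_c^\infty(\Sigma)$,*

$$
d^2L[u+\psi]=d^2L[u]-2\int_\Sigma u\,\mathcal A\psi+Q(\psi).\tag{18}
$$

*In particular, $d^2L[\psi]=Q(\psi)$.*

*(d) If $S\cup\operatorname{supp}u\Subset U$ with $U$ open, then $d^2L[u]$ can be computed from sequences with $F_k\Delta E\Subset U$.*

*(e) Let $U$ be open and $Q\ge c\|\cdot\|^2$ on $C_c^\infty(\Sigma\cap U)$ with $c>0$, as is the case for small neighbourhoods of $S$. Let $H_U$ be the completion of this space under $Q$. Then every $u$ with $d^2L[u]<\infty$ splits as $u=\psi+v$, where*

$$
\psi\in H_U,\qquad\mathcal Av=0\ \text{ in }\Sigma\cap U,\qquad d^2L[u]=Q(\psi)+d^2L[v].
$$

*Proof.* (a), (b) Along any generating sequence whose difference quotients are bounded above, Theorem 2 gives $|F_k\Delta E|/\tau_k\to\|u\|$. The lower bound follows from (2), and (b) from (1). Weak convergence of measures is metrizable on bounded sets. Diagonal sequences therefore show that $d^2L$ is lower semicontinuous and that its defining infimum is attained when finite. The other assertions are immediate.

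For (c) and (d) let $d^2L[u]<\infty$. Take a sequence attaining it, and let $G_k^j,u_j$ be as in the preceding proof. Put $e(u)=\frac12d^2L[u]+2\Lambda\|u\|^2$. By (15) and (17),

$$
e(u_j)+j\|u_j-u\|\le e(u).
$$

Lower semicontinuity and (15) now give, as $j\to\infty$,

$$
j\|u_j-u\|\to0,\qquad\limsup_k\frac{2(L(G_k^j)-L(E))}{\tau_k^2}\le d^2L[u]+o(1).\tag{19}
$$

(c) Replace the graph $w_k^j$ by $w_k^j+\tau_k\psi$. The new shapes generate $u_j+\psi$. By stationarity, (16) and Taylor's formula, $2L/\tau_k^2$ changes by $-2\int u_j\mathcal A\psi+Q(\psi)+o(1)$. Letting $k\to\infty$ and then $j\to\infty$ gives "$\le$" in (18). Applying this to $u+\psi$ and $-\psi$ gives equality, also for infinite values.

(d) Let $\eta\in C_c^\infty(U)$ equal 1 near $S\cup\operatorname{supp}u$, and replace $w_k^j$ by $\eta w_k^j$. The new shapes generate $\eta u_j$. The quantity $2L/\tau_k^2$ changes by at most $C\|u_j\|_{H^1(\Sigma')}^2+o(1)$, where $\Sigma'=\Sigma\cap\operatorname{supp}(1-\eta)$ is compact.

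On a neighbourhood $\Sigma''\Subset\Sigma$ of $\Sigma'$ we have $u=0$, and $|u_j|\le Cj$ by (5). Caccioppoli's inequality, (16) and (19) give

$$
\|u_j\|^2_{H^1(\Sigma')}\le C\int_{\Sigma''}(u_j^2+j|u_j|)\le Cj\|u_j-u\|\to0.
$$

A diagonal sequence has the required properties.

(e) The hypothesis holds near $S$ by the proof of Corollary 1. The natural map $H_U\to L^1$ is injective, because $Q(\psi,f)=-\int\psi\,\mathcal Af$ for test functions $f$. By (a) and (18), the functional $f\mapsto-\int u\,\mathcal Af$ is bounded on test functions with $Q(f)\le1$. So it equals $Q(\psi,\cdot)$ for some $\psi\in H_U$, and $v=u-\psi$ solves $\mathcal Av=0$ in $\Sigma\cap U$.

Take test functions $\psi_i\to\psi$ in $H_U$. By (18),

$$
d^2L[u-\psi_i]\to d^2L[u]-Q(\psi),\qquad d^2L[v+\psi_i]\to d^2L[v]+Q(\psi).
$$

Lower semicontinuity gives both inequalities of the asserted identity. ■

**REMARK 1** If $S=\emptyset$, the argument for (e) shows that $d^2L[u]<\infty$ implies $\mathcal Au\in H^{-1}$, hence $u\in H^1(\Sigma)$. Approximation in (18) then gives $d^2L[u]=Q(u)$. For smooth shapes the definition thus reduces to the classical one.

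## 5. Optimality conditions

### 5.1. A necessary and sufficient condition

The linearized constraints define

$$
T=\Big\{u\in L^1(\Sigma):\int_\Sigma h_iu=0,\ i=1,\dots,l\Big\}.
$$

**THEOREM 4** *Let $E\Subset D$ be admissible for (C), with regular constraints. The following are equivalent.*

*(i) There are $c,\varepsilon>0$ such that $\bar J(F)\ge\bar J(E)+c|F\Delta E|^2$ for all admissible $F$ with $|F\Delta E|\le\varepsilon$.*

*(ii) For some multipliers, (W) holds and $d^2L[u]>0$ for all $u\in T\setminus\{0\}$.*

*Moreover, (W) holds for some multipliers whenever $E$ is a local solution. Under (W), with $F\neq E$ admissible,*

$$
\liminf_{|F\Delta E|\to0}\frac{\bar J(F)-\bar J(E)}{|F\Delta E|^2}=\frac12\min\{d^2L[u]:u\in T,\ \|u\|=1\}.\tag{20}
$$

*Proof.* Local solutions satisfy (W) by Lemma 3(a) and Corollary 1. It remains to prove (20). Denote its left-hand side by $\gamma$. The differences of $\bar J$ and $L$ agree on admissible shapes, so $\gamma\ge-\Lambda$.

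Let $u\in T$ with $\|u\|=1$ and $d^2L[u]<\infty$. Such functions exist in $C_c^\infty(\Sigma)$. Let $(F_k,\tau_k)$ attain $d^2L[u]$. Then $J_i(F_k)-c_i=o(\tau_k)$. Lemma 2 gives admissible $F_k'$ with

$$
|F_k'\Delta F_k|=o(\tau_k),\qquad L(F_k')-L(F_k)=o(\tau_k^2).
$$

By Theorem 2, $|F_k'\Delta E|/\tau_k\to1$. Hence $2\gamma\le d^2L[u]$.

Conversely, take admissible $F_k$ realizing $\gamma$, and put $\tau_k=|F_k\Delta E|$. By Theorem 2 a subsequence generates some $u\in T$ with $\|u\|=1$. By definition, $d^2L[u]\le2\gamma$. ■

### 5.2. Additional moment constraints

**THEOREM 5** *Let $E\Subset D$ satisfy (W). For every $c>0$ there is $d\in\mathbb N$ such that*

$$
L(F)\ge L(E)+c|F\Delta E|^2
$$

*for all shapes $F$ with $\int_Fp\,dx=\int_Ep\,dx$ for every polynomial $p$ of degree at most $d$.*

*Proof.* Otherwise there is a violating shape $F_d$ for every $d$. The perimeters are bounded, and every $L^1$ limit has the same moments as $E$. So $\tau_d=|F_d\Delta E|$ is positive and tends to zero, and $\mathcal E(F_d)\le(c+2\Lambda)\tau_d^2$. By Theorem 2 a subsequence generates some $u$ with $\|u\|=1$. But $\int_\Sigma pu=0$ for all polynomials, so $u=0$, a contradiction. ■

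**REMARK 2** Theorem 5 applies to every local solution $E\Subset D$ with regular constraints, however degenerate or singular. No smallness of $|F\Delta E|$ is required.

## 6. A conical point and a counterexample

### 6.1. The second derivative at a conical point

Let $E$ satisfy (W), with $n\ge3$ and $S=\{0\}$. We make the following assumptions in $B_1\subset D$, writing $r=|x|$:

- $\Phi=\Phi(\nu)$ and $h=0$;
- $E$ is a cone whose boundary has a smooth connected link $M$;
- $\Psi\partial_r=\kappa\partial_r$ on $\Sigma$ for a constant $\kappa$, which is automatic for the perimeter.

Then

$$
\mathcal A=\kappa\Big(\partial_r^2+\frac{n-1}r\partial_r+\frac1{r^2}\mathcal A_M\Big).
$$

Let $\omega_1<\omega_2\le\dots$ be the eigenvalues of $-\mathcal A_M$, with orthogonal eigenfunctions $Y_i$ and $Y_1>0$. Since $V\ge0$, we have $\omega_1\le0$. We also assume *strict stability*, $\omega_1>-(n-2)^2/4$. The Jacobi fields $r^{\gamma_i^\pm}Y_i$ have the exponents

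$$
\gamma_i^\pm=-\frac{n-2}2\pm\sqrt{\frac{(n-2)^2}4+\omega_i}.
$$

Let $H^1(\Sigma)$ be the closure of $C_c^\infty(\Sigma)$ in the $H^1$ norm. By Hardy's inequality, $Q$ is continuous on $H^1(\Sigma)$ and coercive on $H_0^1(\Sigma\cap B_1)$.

Put $g=\eta(r)r^{\gamma_1^-}Y_1$, where $\eta$ is a cut-off in $B_1$ equal to 1 near the origin. Then $g\in L^1\setminus H^1$ and $\mathcal Ag\in C_c^\infty(\Sigma)$. For $\psi\in H^1(\Sigma)$ and $a\in\mathbb R$ define

$$
Q^*(\psi+ag)=Q(\psi)-2a\int_\Sigma\psi\,\mathcal Ag-a^2\int_\Sigma g\,\mathcal Ag.
$$

This form obeys the rule (18) and does not depend on $\eta$.

**THEOREM 6** *Under these assumptions there is a set $\mathcal K$, equal to $\{0\}$, $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$, and depending only on the cone and its integrand, such that*

$$
d^2L[u]=\begin{cases}Q^*(u),&u=\psi+ag,\ \psi\in H^1(\Sigma),\ a\in\mathcal K,\\+\infty,&\text{otherwise.}\end{cases}
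$$

*Proof.* On $H^1+\mathbb Rg$, the difference $d^2L-Q^*$ is invariant under adding test functions. By density and lower semicontinuity, it does not increase when $\psi\in H^1$ is added. The same holds for $-\psi$. So the difference depends only on $a$, and it vanishes for $a=0$. Let $c_\pm\in(-\infty,\infty]$ be its values for $a=\pm1$.

Replace $\eta(r)$ by $\eta(r/\rho)$, $\rho<1$. This changes $g$ by a test function, and so preserves $c_\pm$. On the other hand, the new function is $\rho^{\gamma_1^--1}\cdot\rho\,g(x/\rho)$. By Theorem 3(d) we may dilate the competitors, which multiplies differences of $L$ by $\rho^n$. Thus $d^2L[\pm g]$ is multiplied by $\rho^{\,n-2+2\gamma_1^-}\ne1$, and so is $Q^*(g)$. It follows that $c_\pm\in\{0,\infty\}$. We put $\mathcal K=\{a:d^2L[ag]<\infty\}$. By Theorem 3(d), it depends only on the data in $B_1$.

It remains to show that $d^2L[u]<\infty$ implies $u\in H^1+\mathbb Rg$. By Theorem 3(a), (b), we may assume that $u$ has one sign. As in Remark 1, $u\in H^1_{loc}(\Sigma)$. By Theorem 3(e), $u=\psi+v$ with $\psi\in H_0^1(\Sigma\cap B_1)$ and $\mathcal Av=0$ in $B_1$. The Fourier coefficients of $v$ are

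$$
v_i(r)=a_ir^{\gamma_i^-}+b_ir^{\gamma_i^+}.
$$

By Hardy's inequality, $\|\psi(r\,\cdot)\|_{L^2(M)}\le r^{-(n-2)/2}$ along a sequence $r\to0$. Since $u$ has one sign and $Y_1>0$, along this sequence

$$
|v_i(r)|\le C_i\big(|v_1(r)|+r^{-(n-2)/2}\big)\le C_i'\,r^{\gamma_1^-}.
$$

Hence $a_i=0$ for $i\ge2$. The Jacobi field $\tilde v=v-a_1r^{\gamma_1^-}Y_1$ is therefore $O(r^{\gamma_1^+})$ in $L^2(M)$. Interior estimates give $|\tilde v|/r+|\nabla\tilde v|\le Cr^{\gamma_1^+-1}$ near the origin, which is square integrable. So $u-a_1g\in H^1(\Sigma)$. ■

### 6.2. A minimizing cone with $\mathcal K=\mathbb R$

We now write points of $\mathbb R^4$ as $(x,y)\in\mathbb R^2\times\mathbb R^2$ and consider $\mathbf C=\{|y|<|x|\}$. Morgan (1991) found an integrand for which this cone is minimizing, and Mooney and Yang (2021) gave a proof by foliation. We use a foliation of their kind, but tune the integrand so that the leaves approach the cone at the faster of the two Jacobi rates. For the perimeter, this behaviour is the failure of strict minimality in the sense of Hardt and Simon (1985).

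**LEMMA 6** *There is an even elliptic integrand $\Phi(\nu)$ on $\mathbb R^4$ for which $\mathbf C$ is an entire minimizer and satisfies the assumptions of Section 6.1, with*

$$
\mathcal A_M=\tfrac19(\Delta_M+2),\qquad Y_1=1,\qquad\gamma_1^+=-\tfrac13,\qquad\gamma_1^-=-\tfrac23,\qquad\mathcal K=\mathbb R.
$$

*Proof. The integrands.* Let $p(w)$ be smooth on $[0,1]$, with $p'>0$, $p=w$ near 0, and $p=w^{1/9}$ on $[7/8,1]$. Extend it by $p(1/w)=1/p(w)$, and let $w(p)$ be its inverse. Define $\phi(p)$ by

$$
\phi(0)=1,\qquad\frac{\phi'}\phi=\frac w{1+pw}.
$$

Direct differentiation gives

$$
\phi-p\phi'=\frac\phi{1+pw}>0,\qquad\phi''=\frac{w'(p)\,\phi}{(1+pw)^2}>0,\qquad\phi(p)=p\,\phi(1/p),
$$

and $\phi=\sqrt{1+p^2}$ near 0. Hence

$$
\Phi(\nu)=|\nu_y|\,\phi(|\nu_x|/|\nu_y|)
$$

is smooth, even, elliptic, and symmetric in $\nu_x,\nu_y$.

Since $w'(1)=9$, on $\partial\mathbf C$ the tensor $\Psi$ has the eigenvalue $\kappa=9\Phi(\nu)$ in the radial direction and $\Phi(\nu)$ along the link. Together with $|\mathrm{II}|^2=2/r^2$, this gives the stated operator and exponents.

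*The leaves.* The hypersurface $|y|=\sigma(|x|)$ is stationary if $\sigma$ solves the Euler equation of $\int s\,\sigma\,\phi(\sigma')\,ds$. Put $z=s/\sigma$ and $w=w(\sigma')$, and let a dot denote $s\,d/ds$. The equation becomes

$$
\dot z=z(1-zp),\qquad\dot w=(1+pw)(z-w),\qquad p=p(w).\tag{21}
$$

The origin is a saddle, whose unstable manifold is tangent to $w=z/2$. Near the origin the system is odd and analytic. This manifold therefore yields an even smooth solution $\sigma$ with $\sigma(0)>0$.

We follow its branch in the triangle $\mathcal T=\{0<w<z<1\}$. There both coordinates increase, and the branch cannot leave through $w=z$. So it either crosses $z=1$ transversally with $w<1$, or tends to $(1,1)$. The latter point is a node with the following eigenvalues and directions:

$$
-\tfrac43:\quad1-w=3(1-z),\qquad\qquad-\tfrac53:\quad1-w=6(1-z).
$$

*Choice of $p$.* Let $\mathcal R=\{w<z<w^{1/4}\}\subset\mathcal T$. On the curve $z=w^{1/4}$, the flow points into $\mathcal R$ if

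$$
4(1-zp)<(1+pw)(w^{-3/4}-1).
$$

This holds for $w\le1/10$, since $10^{3/4}>5$. It also holds wherever $p=w^{1/9}$. Indeed, with $w=e^{-2t}$ it then reads

$$
2\sinh(13t/36)<\cosh(10t/9)\sinh(3t/4),
$$

and $2\sinh(13t/36)\le\sinh(13t/18)<\sinh(3t/4)$. Thus $\mathcal R\cap\{w>7/8\}$ is forward invariant for every choice of $p$.

Choose $p_0$ equal to $w^{1/9}$ on $[1/10,1]$. Its branch stays in $\mathcal R$.

Choose $p_1\le1/4$ on $[0,3/4]$. On the line $w=2z/3$ in $\mathcal T$ we then have

$$
\dot w-\tfrac23\dot z=\tfrac z3(-1+pw+2pz)<0.
$$

So the branch of $p_1$ stays below this line and crosses $z=1$.

Now take $p=(1-\vartheta)p_0+\vartheta p_1$ on $[0,1]$. All branches coincide near the origin and depend continuously on $\vartheta\in[0,1]$. The parameters whose branch enters $\mathcal R\cap\{w>7/8\}$ before leaving $\mathcal T$ form an open set containing 0. Those whose branch leaves $\mathcal T$ form a disjoint open set containing 1. Fix $\vartheta$ in neither set.

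Its branch tends to $(1,1)$ in $\mathcal T$, eventually with $z\ge w^{1/4}$. It is not tangent to the slow direction, so it lies on the strong stable manifold. Hence, for some $c>0$,

$$
\sigma(s)-s=cs^{-2/3}(1+o(1)),\qquad\sigma'(s)-1=O(s^{-5/3})\qquad(s\to\infty).\tag{22}
$$

*Minimality.* Since $z$ increases from 0 to 1, the boundaries of

$$
\mathbf C_\rho=\{|y|<\rho\,\sigma(|x|/\rho)\},\qquad\rho>0,
$$

foliate $\{|y|>|x|\}$. Exchanging $x$ and $y$ foliates the other side. By (22), the consistently oriented unit normal $\xi$ of the leaves is continuous outside the origin. The bounded field $\nabla\Phi(\xi)$ is divergence free off the cone, hence in $\mathbb R^4$ in the sense of distributions. It calibrates $\mathbf C$ and all $\mathbf C_\rho$, so these are entire minimizers.

*The set $\mathcal K$.* Away from the origin, $\partial\mathbf C_\rho$ is a normal graph $f_\rho$ over $\partial\mathbf C$. By (22), for a suitable constant multiple $\tau$ of $\rho^{5/3}$, the quotient $f_\rho/\tau$ tends to $r^{-2/3}$ and is locally bounded in $C^1$. Also

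$$
|(\mathbf C_\rho\setminus\mathbf C)\cap B_R|\le C\tau R^{7/3}+C\rho^4.
$$

Let $F_\rho$ agree with $\mathbf C_\rho$ near the origin and be bounded by the graph of $\eta f_\rho$ elsewhere. The preceding estimates show that these sets generate $g=\eta r^{-2/3}$. Let $F_\rho'$ agree with $\mathbf C$ near the origin and be bounded by the graph of $(1-\eta)f_\rho$ elsewhere. With perimeters taken in $B_1$,

$$
P_\Phi(F_\rho)+P_\Phi(F'_\rho)-P_\Phi(\mathbf C)-P_\Phi(\mathbf C_\rho)=O(\tau^2).
$$

Indeed, only a fixed annulus contributes, and there the terms linear in $f_\rho$ cancel. Since $\mathbf C_\rho$ is minimizing, $P_\Phi(F_\rho')\ge P_\Phi(\mathbf C_\rho)$. Thus $P_\Phi(F_\rho)-P_\Phi(\mathbf C)\le C\tau^2$, and $1\in\mathcal K$. By symmetry, $-1\in\mathcal K$. ■

### 6.3. Failure of the classical sufficient condition

**THEOREM 7** *There are an even elliptic integrand $\Phi(\nu)$ on $\mathbb R^4$, a shape $E\Subset D=B_5$ with $S=\{0\}$, and smooth functions $h_b$, $|b|\le1/2$, vanishing in $B_1$, such that the functionals $L_b(F)=P_\Phi(F)+\int_Fh_b\,dx$ have the following properties.*

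*(a) For every $b$, the shape $E$ is stationary and is minimizing under perturbations in $B_1$. Its classical second derivative satisfies $Q_b(\psi)\ge c_b\|\psi\|^2_{H^1(\Sigma)}$ with $c_b>0$.*

*(b) For $b<0$, it is an $L^1$-local minimum with quadratic growth.*

*(c) For $b>0$, it is not an $L^1$-local minimum.*

*Proof.* Take $\Phi$ from Lemma 6. Round off the edge of $\mathbf C\cap B_4$ to obtain a shape $E$ which equals $\mathbf C$ in $B_3$ and has smooth connected $\Sigma$. Choose a smooth $v>0$ on $\Sigma$ with

$$
v=r^{-2/3}+b\,r^{-1/3}\qquad\text{for }r\le2.
$$

Prescribe $h_b$ on $\Sigma$ so that $\Sigma$ is stationary, and prescribe $\partial_\nu h_b$ so that $\mathcal Av=0$. Both prescribed functions vanish in $B_2$. We can therefore extend them to a smooth $h_b$ vanishing in $B_1$. By Lemma 6, (W) holds with $U=B_1$.

For test functions,

$$
Q(\psi)=\int_\Sigma v^2\,\Psi\nabla(\psi/v)\cdot\nabla(\psi/v).
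$$

By Fatou's lemma, "$\ge$" holds on $H^1(\Sigma)$. As $v\notin H^1(\Sigma)$, the form $Q$ is positive definite. Strict stability and a partition of unity give $Q(\psi)\ge c\|\psi\|_{H^1}^2-C\|\psi\|_{L^2}^2$. The embedding $H^1(\Sigma)\subset L^2(\Sigma)$ is compact, so $Q$ is coercive. This proves (a).

The function $\psi_0=v-g$ belongs to $H^1(\Sigma)$ and solves $\mathcal A\psi_0=-\mathcal Ag$. Hence $Q(\psi_0)=\int\psi_0\mathcal Ag$. By Green's formula, evaluated at any small radius $r$,

$$
Q^*(v)=-\int_\Sigma v\,\mathcal Ag=\kappa\,\mathcal H^2(M)\,r^2(v\,\partial_rg-g\,\partial_rv)=-\tfrac13\kappa\,\mathcal H^2(M)\,b.
$$

Since $\mathcal Av=0$, the function $v$ is $Q^*$-orthogonal to $H^1(\Sigma)$. Theorem 6 and $\mathcal K=\mathbb R$ yield

$$
d^2L_b[\psi+av]=Q_b(\psi)-\tfrac13\kappa\,\mathcal H^2(M)\,b\,a^2,\qquad\psi\in H^1(\Sigma),\ a\in\mathbb R,
$$

and $d^2L_b=+\infty$ elsewhere. Assertions (b) and (c) follow from (20) with $l=0$. ■

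**REMARK 3** All functionals $L_b$ coincide near $S$. So for general elliptic integrands, no condition on the germ of the problem at $S$, combined with stationarity and coercivity of $Q$, can characterize quadratic growth. The function $v$ is a Green function of the Jacobi operator with pole at the singular point. The role of its coefficient $b$ is analogous to that of the regular part of the Green function in problems with critical Sobolev exponent (Druet, 2002).

**REMARK 4** Theorems 1–5 include the weighted perimeter, where $\Phi(x,\nu)$ is a smooth positive weight times $|\nu|$. The counterexample is anisotropic, and we do not know whether $\mathcal K\ne\{0\}$ can occur for the perimeter itself. Constraints of boundary type, which Eppler (2000) admits for smooth plane domains, are not treated here.
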